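# NECESSARY AND SUFFICIENT CONDITIONS FOR TWO-TERM, THREE-TERM AND FULL EDGEWORTH EXPANSIONS OF STUDENT'S t STATISTIC

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let the observations take at least three values and have a finite fourth moment. For $1<k\le3$, given a finite moment of order $k+2$, we find conditions on the characteristic function of $(X,X^2)$ which are necessary and sufficient for the Edgeworth expansion of Student's t statistic to have remainder $O(N^{-k/2})$ or $o(N^{-k/2})$. For $k>3$ the conditions remain necessary. Among laws with all moments finite, we characterize those for which the expansion holds to every order. We also characterize the laws for which the bootstrap has error $O_P(N^{-1})$. As an application, the remainder is never $o(N^{-3/4})$ for a law with three atoms, and never $o(N^{-1})$ for a law with four atoms.

2020 *Mathematics Subject Classification.* Primary 62E20; secondary 60F05, 62G09.

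*Key words and phrases.* Student's statistic, Edgeworth expansion, Cramér's condition, bootstrap, self-normalized sum.

## 1. Introduction and Results

Consider independent copies $X_1,X_2,\dots$ of a random variable $X$ with mean $\mu$, and Student's statistic
$$T_N=\sqrt N\,(\overline X-\mu)/\hat\sigma,\qquad \overline X=N^{-1}\sum_{i=1}^NX_i,\qquad \hat\sigma^2=N^{-1}\sum_{i=1}^N(X_i-\overline X)^2 .$$
Ratios with zero denominator are read as $0$. Throughout the paper we assume that

(A) $\mathbf E X^4<\infty$, and the support of $X$ contains at least three points.

Two-point laws are left out because they produce jumps of order $N^{-1/2}$. Since $T_N$ does not depend on location and scale, we take $\mathbf EX=0$ and $\mathbf EX^2=1$. For real $k\ge1$ with $\mathbf E|X|^{k+2}<\infty$, put
$$G_k(x)=\Phi(x)+\sum_{1\le j\le k}N^{-j/2}p_j(x)\Phi'(x),\qquad \Delta_{N,k}=\sup_x|\mathbf P\{T_N\le x\}-G_k(x)| .$$
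Here $\Phi$ is the standard normal distribution function and $p_j$ is the $j$th Edgeworth polynomial of $T_N$. It depends only on the first $j+2$ moments of $X$; for instance, $p_1(x)=(2x^2+1)\mathbf EX^3/6$. For integer $k$ we say that the $k$-term expansion holds if $\Delta_{N,k}=o(N^{-k/2})$.

Such expansions go back to Chung (1946) and Bhattacharya and Ghosh (1978). Hall (1987) proved that the $k$-term expansion holds if $\mathbf E|X|^{k+2}<\infty$ and the law of $X$ has an absolutely continuous component. Bloznelis and Putter (1998) sought minimal smoothness conditions. They obtained the one-term expansion and second order correctness of the bootstrap for non-lattice laws. They also proved, with an absolute constant $c$, that
$$\Delta_{N,1}\le \frac{c\,\mathbf EX^4}{\varrho^2N},\qquad \varrho=1-\sup\big\{|\mathbf Ee^{itX}|:\ (9\mathbf E|X|^3)^{-1}\le|t|\le\sqrt N\big\}. \tag{1.1}$$
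This gives the rate $O(N^{-1})$ under Cramér's condition $\limsup_{|t|\to\infty}|\mathbf Ee^{itX}|<1$.

Other sufficient conditions in the theory are the partial Cramér conditions of Bai and Rao (1991) and Wei, Hu and Bai (2025), and the weak Cramér condition of Angst and Poly (2017). The non-uniform expansions of Beckedorf and Rohde (2022) keep Hall's smoothness assumption. For general symmetric statistics, Cramér's condition on the linear part does not give the remainder $o(N^{-1})$, see Bentkus, Götze and van Zwet (1997). Götze and Bloznelis (2021) obtain this remainder under a condition on the quadratic part which $T_N$ does not satisfy.

Converse results are known for the standardized mean. Bickel and Robinson (1982) gave a criterion in terms of the law of the sum itself. Bobkov (2018) related polynomial rates to $\mathbf Ee^{itX}$, up to logarithmic factors. For self-normalized sums, Götze and van Zwet (2006) analysed one lattice example. To our knowledge, no criterion has been given for any $k>1$ in the case of $T_N$.

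The purpose of this paper is to give such criteria. For $t\ne0$ write
$$f(t,s)=\mathbf E\exp\{i(tX+sX^2)\},\qquad q(t,s)=1-|f(t,s)|,$$
$$Q(t,s)=q(t,s)+s^2/t^2,\qquad w(t,s)=|t|\,(1+|s|)^{1/2}.$$
The functions $f$ and $q$ are defined for $t=0$ as well. For $k>1$ introduce
$$\Lambda_k=\liminf_{|t|\to\infty}\ \inf_{s}\ w(t,s)\,Q(t,s)^{(k-1)/2}\ \in[0,\infty].$$

**Theorem 1.** *Assume (A). Let $1<k\le3$ and $\mathbf E|X|^{k+2}<\infty$. Then*
$$\Delta_{N,k}=O(N^{-k/2})\iff\Lambda_k>0,\qquad\qquad \Delta_{N,k}=o(N^{-k/2})\iff\Lambda_k=\infty .$$
*The implications from left to right hold for every $k>1$ with $\mathbf E|X|^{k+2}<\infty$.*

Thus the one-term expansion has remainder $O(N^{-1})$ exactly when $\Lambda_2>0$. Cramér's condition implies this, because $|f(t,s)-f(t,0)|\le|s|$. The two-term and three-term expansions hold exactly when $\Lambda_2=\infty$ and $\Lambda_3=\infty$ respectively. Only the moments which occur in these two expansions are required.

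The criterion has the following meaning. To first order, $\{T_N\le x\}$ is an inequality for the sum of the variables $X_i+\theta X_i^2$, with $\theta=-x/(2\sqrt N)$. If $Q(t,s)$ is small, then at sample size $N\approx1/Q(t,s)$ one of these variables is nearly lattice. This creates an oscillation of size $1/(\sqrt N\,w(t,s))$, where the factor $(1+|s|)^{1/2}$ comes from the curvature of the boundary of the event. We show that these oscillations cannot all cancel and that, for $k\le3$, they cannot accumulate.

For higher orders put $\omega(t)=\inf_sQ(t,s)$, that is,
$$\omega(t)=\inf_\theta\big\{\theta^2+1-|\mathbf E\exp\{it(X+\theta X^2)\}|\big\}.$$

**Theorem 2.** *Assume (A).*

(a) *Let $k>1$ and $\mathbf E|X|^{k+2}<\infty$. If $\omega(t)\ge|t|^{-b}$ for large $|t|$, where $0<b<2/(k-1)$, then $\Delta_{N,k}=o(N^{-k/2})$.*

(b) *Let all moments of $X$ be finite. The $k$-term expansion holds for every $k$ if and only if $|t|^\varepsilon\omega(t)\to\infty$ as $|t|\to\infty$, for every $\varepsilon>0$.*

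*Bootstrap.* Let $\mathbf P^*$ and $\mathbf E^*$ refer to a sample $X_1^*,\dots,X_N^*$ drawn with replacement from $X_1,\dots,X_N$. Let $T_N^*$ be its Student statistic, centered at $\overline X$, and put $\Delta_N^*=\sup_x|\mathbf P\{T_N\le x\}-\mathbf P^*\{T^*_N\le x\}|$.

**Theorem 3.** *Assume (A). Then $\Delta_N^*=O_P(N^{-1})$ if and only if $\Lambda_2>0$ and $\mathbf EX^6<\infty$.*

For discrete laws the criteria become Diophantine.

**Corollary.** *Let $X$ take exactly $d+1$ values $x_0,\dots,x_d$, with arbitrary positive probabilities.*

(a) *If $d=2$, then $\Delta_{N,1}$ is never $o(N^{-3/4})$. It is $O(N^{-3/4})$ if and only if $(x_2-x_0)/(x_1-x_0)$ is badly approximable.*

(b) *If $d=3$, the two-term expansion never holds.*

(c) *If $d\ge3$, then for Lebesgue almost every choice of the values (before standardization), $\Lambda_k=\infty$ for $1<k<(3d-1)/4$. In particular, for almost every choice the two-term expansion holds if $d\ge4$, and the three-term expansion holds if $d\ge5$.*

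Hence Studentization can spoil an expansion. For the uniform law on $\{0,1,\sqrt2\}$, the one-term expansion of the standardized mean has remainder $O(N^{-1}\sqrt{\log N})$, by Proposition 2.2 of Bobkov (2018). For $T_N$ we get $0<\limsup N^{3/4}\Delta_{N,1}<\infty$.

*Remark.* For a fixed $k>3$, the necessary condition of Theorem 1 and the sufficient condition of Theorem 2(a) differ. We do not obtain a criterion in that range.

## 2. Proofs

The upper bounds use Esseen's (1945) smoothing inequality, his idea of exploiting the spacing of the near-maxima of a characteristic function, and Lindeberg's replacement method. The lower bounds use an integral of $f^N$ along parabolas. This is an oscillatory relative of the method of mixtures for self-normalized sums, see de la Peña, Klass and Lai (2004).

By $c,C$ we denote positive constants, and $A\ll B$ means $|A|\le CB$. Unless stated otherwise, constants may depend on the law of $X$, on $k$ and on an arbitrarily large exponent $M$. The number $N$ is always large, and $\|\cdot\|$ is the supremum norm. Put $\kappa=(k-1)/2$, $Z=(X,X^2)$ and $\xi=(t,s)$. Since $w\ge|t|$, the condition $\Lambda_k>0$ implies $\Lambda_{k'}=\infty$ for $1<k'<k$.

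Given $\beta\ge1$ and $0<c_0<1$, let $\mathcal P$ be the class of laws with
$$\mathbf EX=0,\quad \mathbf EX^2=1,\quad\mathbf EX^4\le\beta,\qquad q(\xi)\ge c_0|\xi|^2\quad\text{for }|\xi|\le10c_0 . \tag{2.1}$$
By Lemma 4.1, any finite family of standardized laws satisfying (A) lies in such a class. We always choose $\beta$ and $c_0$ accordingly. Write
$$S=\sum X_i,\qquad V=\sum X_i^2,\qquad U=\frac{V-N}{\sqrt N},\qquad R=\frac S{\sqrt V},\qquad F_X(y)=\mathbf P\{R\le y\}.$$
Unless all observations coincide, $T_N=R(1-R^2/N)^{-1/2}$. Put $H(y)=G_k(x)$ with $x=y(1-y^2/N)^{-1/2}$ for $|y|<\sqrt N$, and extend $H$ by $0$ and $1$. Since $dx/dy=(1+x^2/N)^{3/2}$, the function $H$ is smooth and, uniformly in $N$,
$$H(-\infty)=0,\qquad H(\infty)=1,\qquad |H^{(j)}(y)|\le C_je^{-y^2/4},\quad j\ge1. \tag{2.2}$$
By (2.1), the masses of the atoms of a law in $\mathcal P$ are bounded away from $1$. Therefore
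$$\Delta_{N,k}=\|F_X-H\|+O(e^{-cN}). \tag{2.3}$$
If $\mathbf E|X|^{k+2}<\infty$, the theorem of Baum and Katz (1965), applied to $X^2-1$, gives
$$\mathbf P\{|V/N-1|>\delta\}=o(N^{-k/2})\qquad\text{for every }\delta>0. \tag{2.4}$$

For an integer $m\ge3$ and real $\theta$ define
$$\mathcal R(X)=N\,\mathbf E\min\big\{|X/\sqrt N|^m,|X/\sqrt N|^{m+1}\big\}+\mathbf P\{|V/N-1|>1/4\},$$
$$\lambda_\theta(t,s)=1+Nq(t,s)+\sqrt N|\theta|+\frac{\sqrt N\,|s-\theta t|}{1+|\theta t|},\qquad J_M(L)=\sup_\theta\ \sqrt N\int_{c_0}^L\!\int_{-\infty}^\infty\frac{\lambda_\theta(t,s)^{-M}}{w(t,\theta t)}\,ds\,dt .$$

**Proposition 2.1.** *Let the laws of $X$ and $Y$ belong to $\mathcal P$ and have equal finite moments up to order $m$. Let $H$ be any function satisfying (2.2). Then, for integer $M\ge2$ and $L\ge6c_0$,*
$$\|F_X-H\|\ll\|F_Y-H\|+\mathcal R(X)+\mathcal R(Y)+N^{-M}+\frac1{L\sqrt N}+J_M(L). \tag{2.5}$$
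*The constant depends only on $\beta,c_0,m,M$ and the $C_j$.*

For $t\ge c_0$ we have $\sqrt N|s|/t\ll\lambda_\theta^2$, and hence $1+NQ\ll\lambda_\theta^4$. This yields the cruder bound
$$J_{4M}(L)\ll\sqrt N\int_{c_0}^L\!\int(1+NQ(t,s))^{-M}\,\frac{ds\,dt}t . \tag{2.6}$$

*Proof of Proposition 2.1.* Fix a smooth function $0\le\gamma\le1$, supported in $[1/2,2]$ and equal to $1$ on $[3/4,5/4]$. Let $\mathbb I$ be the indicator of $\{\max_i|X_i|\le\sqrt N\}$. Define the measure
$$\nu_X(B)=\mathbf E\,\gamma(V/N)\,\mathbb I\ \mathbf 1\{R\in B\}.$$
It differs from the law of $R$ by at most $\mathcal R(X)$ in total variation.

Let $\Psi(-\infty)=0$, and let the Fourier transform of $\Psi'$ be a smooth even function, equal to $1$ on $[-1,1]$ and to $0$ outside $[-2,2]$. Identifying a measure $\nu$ with its distribution function, put $\Psi_\tau\nu(y)=\int\Psi(\tau(y-r))\,\nu(dr)$. Then $\|\Psi_\tau\nu\|\ll\|\nu\|$. The function
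$$g(z)=\Psi(2z)-\Psi(z)$$
is a Schwartz function whose Fourier transform is supported in $\{1\le|x|\le4\}$.

Let $\tau_0=2c_0\sqrt N$, and let $\tau_1$ be the largest number $2^j\tau_0\le L\sqrt N/3$. The operator $\Psi_{\tau_1}$ does not affect convolution with the Fejér kernel whose spectrum is $[-\tau_1,\tau_1]$. So the smoothing inequality (Feller (1971), Lemma XVI.3.1) gives
$$\|F_X-H\|\ll\|\Psi_{\tau_1}(F_X-H)\|+1/\tau_1 .$$
By (2.2), $\|(\Psi_{\tau_1}-\Psi_{\tau_0})H\|\ll N^{-M}$. Hence
$$\|\Psi_{\tau_1}(F_X-H)\|\ll\|\Psi_{\tau_0}(\nu_X-\nu_Y)\|+\|(\Psi_{\tau_1}-\Psi_{\tau_0})\nu_X\|+\|F_Y-H\|+\mathcal R(X)+\mathcal R(Y)+N^{-M}.$$
The first two terms are estimated in Lemmas 3.1 and 3.2. ∎

*Proof of Theorem 1: sufficiency.* Let $m$ be the integer part of $\max\{4,k+2\}$. Since $k\le3$, the support of $X$ has more than $m/2$ points. Lemma 4.3 provides a bounded $Y$ with a density and the same first $m$ moments. It has the same $G_k$, so Hall's theorem gives $\|F_Y-H\|=o(N^{-k/2})$. By dominated convergence and (2.4), $\mathcal R(X)+\mathcal R(Y)=o(N^{-k/2})$. Thus, for $M\ge k$,
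$$\Delta_{N,k}\ll o(N^{-k/2})+(L\sqrt N)^{-1}+J_M(L). \tag{2.7}$$

Fix $0<A<\Lambda_k$ and $B\ge1$, and put $L=BN^\kappa$. We shall prove, with a constant independent of $A$ and $B$, that
$$\limsup_N N^{k/2}J_{14}(L)\ll B^5(A^{-1}+A^{-2}). \tag{2.8}$$
By (2.7) this gives $\Delta_{N,k}=O(N^{-k/2})$. If $\Lambda_k=\infty$, we let $A\to\infty$ and then $B\to\infty$ to get $o(N^{-k/2})$.

Fix $\theta$. For $\lambda=2,4,8,\dots$ put
$$E_\lambda=\{(t,s):c_0\le t\le L,\ \lambda_\theta(t,s)\le\lambda\},\qquad I_\lambda=\sqrt N\iint_{E_\lambda}\frac{ds\,dt}{w(t,\theta t)} .$$
We must bound $\sum\lambda^{-14}I_\lambda$ uniformly in $\theta$. Integration over $s$ gives $I_\lambda\ll\lambda^2L$, so the terms with $\lambda>N^{1/4}$ contribute $O(BN^{-2})$.

Let $\lambda\le N^{1/4}$ and $E_\lambda\neq\emptyset$. Then $|\theta|\le\lambda/\sqrt N$. Put $\ell=1+|\theta|L$. Since $k\le3$,
$$\ell\le2\lambda B\sqrt N,\qquad\qquad |s-\theta t|\le\lambda\ell/\sqrt N\le2\lambda^2B\quad\text{on }E_\lambda. \tag{2.9}$$

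*Spacing.* Let $(t,s)$ be either a point of $E_\lambda$, or a difference of two such points with $t\ge\ell$. In both cases $Nq(t,s)\le4\lambda$ (Lemma 4.1) and $|s|/t\ll\lambda/\sqrt N$. Hence $Q(t,s)\ll\lambda^2/N\le N^{-1/2}$. By Lemma 4.1(d), $t\to\infty$ uniformly as $N\to\infty$, and so $w(t,s)Q(t,s)^\kappa\ge A$. By (2.9), $1+|s|\ll\lambda^2B(1+|\theta|t)$. It follows that $t\ge h$, where $h>0$ is defined by
$$w(h,\theta h)=cAN^\kappa/(\lambda^3B).$$

*Area.* By (2.9), the part of $E_\lambda$ over a $t$-interval of length $\ell$ lies in a rectangle with sides $\ell$ and $6\lambda^2B$. The area of this part is $\ll\lambda^6B^2/N$. For $k\ge2$ this follows from Lemma 4.4. For $k<2$ we have $\ell\le2\lambda B$, so we cover the rectangle by $O(\lambda^3B^2)$ squares of side $c_0$ and apply Lemma 4.1(c).

Let $t_1$ be the least point of the projection of the compact set $E_\lambda$ on the $t$-axis. Let $t_{j+1}$ be its least point not smaller than $t_j+\ell$. The intervals $[t_j,t_j+\ell)$ cover the projection, and $jh\le t_j\le L$. Therefore
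$$I_\lambda\ll\frac{\lambda^6B^2}{\sqrt N}\sum_{1\le j\le L/h}\frac1{w(jh,\theta jh)} .$$
If $|\theta|h\ge1$, then $w(jh,\theta jh)\gg j^{3/2}w(h,\theta h)$. If $|\theta|h<1$, then $h\gg w(h,\theta h)$, and the sum has $O(\lambda^3B^2/A)$ terms. In both cases $I_\lambda\ll\lambda^{12}B^5(A^{-1}+A^{-2})N^{-k/2}$. This proves (2.8). ∎

*Proof of Theorem 1: necessity.* Let $k>1$ and $\Lambda_k<\infty$, and let $\varepsilon$ be the constant of Lemma 3.3. We shall find, along a sequence $N\to\infty$, points $\xi_0=(t_0,s_0)$ which satisfy the conditions (3.3) and (3.4) of that lemma and
$$w(\xi_0)=O(N^\kappa),\qquad\text{and}\qquad w(\xi_0)=o(N^\kappa)\quad\text{if }\Lambda_k=0. \tag{2.10}$$
Then (3.5) and integration by parts give $\|F_X-H\|\gg1/(\sqrt N\,w(\xi_0))$. By (2.3), both implications follow.

If $X$ is lattice, take $\xi_0=(t_0,0)$ with a fixed $t_0>0$ such that $q(\xi_0)=0$. Then $t_0>c_0$ by (2.1), and (3.4) is vacuous for $a<c_0/t_0$.

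Let $X$ be non-lattice. Put $W=wQ^\kappa$, and let $W_*(T)>0$ be the minimum of $W$ over $c_0\le|t|\le T$, see Lemma 4.1(d). There are points $\xi_0$ with
$$t_0\to\infty,\qquad W(\xi_0)\to\Lambda_k,\qquad W(\xi_0)\ll W_*(t_0).$$
Indeed, if $\Lambda_k>0$, then $\inf_TW_*(T)>0$, and any sequence realizing the lower limit will do. If $\Lambda_k=0$, take minimizers for $W_*(T)$ and let $T\to\infty$.

We have $0<Q(\xi_0)\to0$. Let $N$ be the integer part of $\varepsilon/Q(\xi_0)$. Then (2.10) and (3.3) hold. For $c_0\le|t|\le t_0$ and $|s|\le1+|s_0|$,
$$Q(t,s)^\kappa\gg W(\xi_0)/w(t,s)\gg Q(\xi_0)^\kappa\,t_0/|t| .$$
This is (3.4) with a small $a>0$. ∎

*Proof of Theorem 2.* (a) If $X$ takes only $d+1$ values, Dirichlet's theorem on simultaneous approximation gives arbitrarily large $t$ with $q(t,0)\ll t^{-2/(d-1)}$. Then $d>k$. So the support always has more than $m/2$ points, and (2.7) holds.

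By Lemma 4.1(d), $\omega(t)\gg t^{-b}$ for all $t\ge c_0$. Put $L=N^\kappa\log N$. Since $(1+NQ)^{-M}\le(N\omega(t))^{1-M}(1+Ns^2/t^2)^{-1}$, the bound (2.6) gives $J_{4M}(L)\ll L(NL^{-b})^{1-M}$. As $b\kappa<1$, this is $o(N^{-k/2})$ for large $M$.

(b) Sufficiency follows from (a). Conversely, Theorem 1 gives $\Lambda_k>0$ for every integer $k\ge2$. If $Q(t,s)\le1\le|t|$, then $w(t,s)\le2|t|^{3/2}$. Hence $\omega(t)\gg|t|^{-3/(k-1)}$ for large $|t|$, for every such $k$. ∎

*Proof of Theorem 3.* Let $R^*$ be the self-normalized sum of the $X_i^*-\overline X$. By Lemma 4.5 we may assume that the bootstrap law of $X^\circ=(X_1^*-\overline X)/\hat\sigma$ belongs to $\mathcal P$. As in (2.3), $\Delta_N^*=\|F_X-F_{X^\circ}\|+O(e^{-cN})$.

Suppose that $\Lambda_2=0$, and take the points $\xi_0$ constructed above for $k=2$. Then $t_0=o(\sqrt N)$ and $s_0\to0$. By Lemmas 3.3 and 3.4, with probability bounded away from zero,
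$$\|F_X-F_{X^\circ}\|\gg|\mathbf E\varphi(R)-\mathbf E^*\varphi(R^*)|\ge1/(2t_0\sqrt N).$$
So $\Delta^*_N$ is not $O_P(N^{-1})$.

Now let $\Lambda_2>0$. Put $\mu_3=\mathbf EX^3$ and $\hat\mu_3=\mathbf E^*(X^\circ)^3$, and let $\hat G_1$ be $G_1$ with $\hat\mu_3$ in place of $\mu_3$. We claim that
$$\sup_x|\mathbf P^*\{T_N^*\le x\}-\hat G_1(x)|=O_P(N^{-1}). \tag{2.11}$$
Fix two bounded standardized laws with densities and with third moments $\mu_3\pm1$ (apply Lemma 4.3 to two-point laws). With probability tending to one, some mixture $Y$ of them has third moment $\hat\mu_3$. All such mixtures belong to $\mathcal P$, and (1.1) gives the remainder $O(N^{-1})$ uniformly for them.

Apply Proposition 2.1 to $X^\circ$ and $Y$, with $m=3$, $M=32$ and $L=\sqrt N$. All terms in (2.5) except the last are $O(N^{-1})$. We bound the last by (2.6), where the region $|s|>t$ contributes $O(N^{-7})$.

The function $q$ of $X^\circ$ equals $q_N(t/\hat\sigma-2s\overline X/\hat\sigma^2,\ s/\hat\sigma^2)$, with $q_N$ as in Lemma 4.5. In the region $|s|\le t$ we take these arguments as new variables. With probability tending to one, the contribution of this region is at most a constant times
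$$\sqrt N\int_{c_0/2}^{2\sqrt N}\!\int\big(1+Nq_N(t,s)+Ns^2/t^2\big)^{-8}\,\frac{ds\,dt}t .$$
By Lemma 4.5, the expectation of this quantity is at most a constant times the same expression with integrand $(1+NQ)^{-4}$.

Consider the part of the domain where $NQ\le\lambda$, with $\lambda\ge1$. There $|s|\le2\sqrt\lambda$. By Lemma 4.4, this part has area $\ll\lambda^{5/2}/N$, and $t\gg\sqrt N/\lambda$ on it. Summing over dyadic $\lambda$, we bound the expectation by $CN^{-1}\sum\lambda^{-1/2}\ll N^{-1}$. This proves (2.11).

By (2.11) and Theorem 1,
$$\Delta_N^*=c\,|\hat\mu_3-\mu_3|/\sqrt N+O_P(N^{-1}),\qquad c=\sup_x(2x^2+1)\Phi'(x)/6.$$
Also $\hat\mu_3=N^{-1}\sum X_i^3+O_P(N^{-1/2})$. Hence $\Delta_N^*=O_P(N^{-1})$ if and only if $N^{-1/2}\sum(X_i^3-\mu_3)$ is tight. This holds if $\mathbf EX^6<\infty$. Conversely, tightness implies that $N\,\mathbf E\big(1-\cos(u(X_1^3-X_2^3)/\sqrt N)\big)$ is bounded for some $u>0$. Fatou's lemma then gives $\mathbf EX^6<\infty$. ∎

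*Proof of the Corollary.* Only points with small $Q$ decide whether $\Lambda_k$ is zero, positive and finite, or infinite. At such points an affine change of $X$ alters $t$ and $s$ by bounded factors. We may therefore compute with $x_0=0$ and $x_1=1$. Up to constant factors, $q(t,s)$ equals $\max_j\operatorname{dist}(tx_j+sx_j^2,2\pi\mathbb Z)^2$.

Let $\Gamma$ be the planar lattice on which the terms $j=1,2$ vanish. Every $\xi$ with large $|t|$ lies within $O(\sqrt{q(\xi)})$ of some $\xi'\in\Gamma$, and then $Q(\xi')\ll Q(\xi)$ and $w(\xi')\ll w(\xi)$. So it suffices to consider $\xi\in\Gamma$ and to apply Theorem 1.

(a) On $\Gamma$ we have $q=0$, $t+s=2\pi n$ and $s=2\pi(n'-nx_2)/(x_2^2-x_2)$, with $n,n'\in\mathbb Z$. Also $wQ^{1/4}=|ts|^{1/2}(1+|s|)^{1/2}$. Thus $\Lambda_{3/2}^2$ is comparable to $\liminf n\operatorname{dist}(nx_2,\mathbb Z)$. This is always finite, and it is positive exactly when $x_2$ is badly approximable.

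(b) We have $w^2Q=(1+|s|)(t^2q+s^2)$. If every strip $|s|\le c$ contains a point $\xi\ne0$ with $q(\xi)=0$, then multiples of such points form an unbounded subset of $|s|\le1$, and $\Lambda_2<\infty$. Otherwise fix a strip $|s|\le c$ containing no such point. For small $\varepsilon$, Minkowski's theorem gives a nonzero $\xi\in\Gamma$ with $|s|\le c$, $|t|\ll1/\varepsilon$ and $q(\xi)\ll\varepsilon^2$. These points tend to infinity as $\varepsilon\to0$, and again $\Lambda_2<\infty$.

(c) Fix $x_2$, and let $x_3,\dots,x_d$ range over a bounded interval. If $\Lambda_k<\infty$, then for some integer $A$ and infinitely many $\varepsilon=2^{-j}$ there is $\xi\in\Gamma$ with
$$|t|\ge1,\qquad|s|\le\varepsilon|t|,\qquad w(\xi)\le A\varepsilon^{1-k},\qquad q(\xi)\le\varepsilon^2 .$$
The first three conditions imply $|s|^{3/2}\ll\varepsilon^{2-k}$. Splitting the range of $1+|s|$ dyadically, we see that they hold for $O(\varepsilon^{1-k}+\varepsilon^{(5-4k)/3})$ points of $\Gamma$. For each such point, $tx+sx^2$ has derivative comparable to $t$ on our interval. So the last condition defines a set of $(x_3,\dots,x_d)$ of measure $O(\varepsilon^{d-2})$. The total measure is $O(\varepsilon^{d-1-k}+\varepsilon^{(3d-1-4k)/3})$. Both exponents are positive, and the Borel–Cantelli lemma applies. ∎

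## 3. Expansions

We keep the notation $\gamma,\mathbb I,\nu_X,\Psi,g,\tau_0,\tau_1$. In Lemmas 3.1 and 3.2 the assumptions and the dependence of constants are those of Proposition 2.1.

**Lemma 3.1.** *We have $\|\Psi_{\tau_0}(\nu_X-\nu_Y)\|\ll\mathcal R(X)+\mathcal R(Y)$.*

*Proof of Lemma 3.1.* Choose $\tau_*=2^{-j}\tau_0\in[1,2)$. Then $\Psi(\tau_0z)=\Psi(\tau_*z)+\sum g(\tau z)$, the sum being over $\tau=\tau_*,2\tau_*,\dots,\tau_0/2$. By Fourier inversion of $g$, it suffices to prove
$$\int h\,d(\nu_X-\nu_Y)\ll e_h\,(\mathcal R(X)+\mathcal R(Y))$$
in two cases. In the first, $h(y)=\Psi(\tau_*(y_0-y))$ and $e_h=1$. In the second, $h(y)=e^{i\tau y}$ with $1\le|\tau|\le4c_0\sqrt N$, and $e_h=1/|\tau|$.

Replace the $X_i$ one at a time by independent copies of $Y$. At a given step, form $S,V,\mathbb I$ from the other $N-1$ variables. For $|x|\le1$ put
$$u=S/\sqrt N+x,\qquad v=V/N+x^2,\qquad D(x)=\mathbf E\,h(u/\sqrt v)\,\gamma(v)\,\mathbb I .$$
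The error of this step is the difference between $\mathbf E\,D(X/\sqrt N)\mathbf 1\{|X|\le\sqrt N\}$ and the same expression for $Y$. By Taylor's formula and the equality of moments, it is $\ll e_h(\mathcal R(X)+\mathcal R(Y))/N$, provided that $D^{(j)}(x)\ll e_h$ for $0\le j\le m+1$.

These derivatives are linear combinations, with bounded coefficients, of terms $\mathbf E\,u^a\gamma_1(v)h^{(l)}(u/\sqrt v)\,\mathbb I$. Here $a,l\le m+1$, and $\gamma_1$ is one of finitely many smooth functions supported in $[1/2,2]$. In the first case these terms are bounded, by Lemma 4.2 with $\xi=0$. In the second case it suffices to show, for every even $n\ge2$, that
$$\mathbf E\,u^a\gamma_1(v)e^{i\tau u/\sqrt v}\,\mathbb I\ll|\tau|^{2-n}. \tag{3.1}$$

Consider the function $\phi(u,v)=(1+u^2)^{-n-a}u^a\gamma_1(v)e^{i\tau u/\sqrt v}$. In its Fourier integral, integrate by parts in $v$ using the operator $(1-\tau^{-2}\partial_v^2)^{n/2}$, and then in $u$ for fixed $v$. This gives
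$$\hat\phi(p,r)\ll(1+|r/\tau|)^{-n}\int_{1/2}^2\big(1+|p-\tau/\sqrt v|\big)^{-n}dv .$$
The left side of (3.1) equals
$$(2\pi)^{-2}\iint\hat\phi(p,r)\ \mathbf E\,(1+u^2)^{n+a}e^{i(pu+rv)}\,\mathbb I\ dp\,dr .$$
The last expectation is bounded, by Lemma 4.2 with $\xi=(p/\sqrt N,r/N)$. By (2.1) it is $O(e^{-c\tau^2})$ in the region $|\tau|/2\le|p|\le2|\tau|$, $|r|\le c_0N$. The integral of $|\hat\phi|$ is $O(|\tau|)$ over this region. Over the complement it is $O(|\tau|^{2-n})$, because $N\gg\tau^2$. This proves (3.1). ∎

**Lemma 3.2.** *We have $\|(\Psi_{\tau_1}-\Psi_{\tau_0})\nu_X\|\ll J_M(L)$.*

*Proof of Lemma 3.2.* The value of this function at $y$ is the sum of $\mathbf E\,g(\tau(y-R))\gamma(V/N)\mathbb I$ over $\tau=\tau_0,2\tau_0,\dots,\tau_1/2$. Put $z=\tau(y-R)$, so that $y=R+z/\tau$. Then
$$(1+y^2)^Mg(z)=\sum_{a=0}^{2M}R^a\int e^{-izx}\psi_a(x)\,\frac{dx}{|x|}=\sum_{a=0}^{2M}R^a\int e^{it(S-y\sqrt V)}\,\psi_a(t\sqrt V/\tau)\,\frac{dt}{|t|}.$$
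The functions $\psi_a$ are supported in $1\le|x|\le4$, and they and their derivatives are bounded uniformly in $\tau$. When $\gamma(V/N)\ne0$, only $\tau/\sqrt{2N}\le|t|\le4\sqrt2\,\tau/\sqrt N$ contributes. These ranges have bounded overlap and lie in $c_0\le|t|\le L$.

Take a smooth $\chi$ supported in $[-1,1]$ with $\sum_{l\in\mathbb Z}\chi(\cdot-l)=1$. Regard $V=N+\sqrt NU$ as a function of $U$, and put
$$A_l(U)=e^{-ity\sqrt V}\,\psi_a(t\sqrt V/\tau)\,\gamma(V/N)\,(V/N)^{-a/2}\,\frac{\chi(U-l)}{1+U^2}.$$
We have to estimate the expectations
$$\mathcal E_l=\mathbf E\,(S/\sqrt N)^a(1+U^2)A_l(U)e^{itS}\,\mathbb I .$$
They vanish unless $1/3\le1+l/\sqrt N\le3$. For such $l$ put
$$\theta=-\frac y{2(N+l\sqrt N)^{1/2}},\qquad\sigma=|\theta t| .$$
Note that $\sqrt N|\theta|\le|y|$, and that $\theta$ does not depend on $t$ or $\tau$.

As a function of $U$, the phase $-ty\sqrt V$ has derivative $\sqrt N\theta t$ at $U=l$. On $|U-l|\le1$ its second derivative is comparable to $\sigma$ in modulus, and its higher derivatives are $O(\sigma)$. The remaining factor of $A_l$ and its derivatives are $O((1+l^2)^{-1})$. Consequently
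$$\hat A_l(\sqrt Ns)\ll\frac1{(1+l^2)(1+\sigma)^{1/2}}\Big(1+\frac{\sqrt N|s-\theta t|}{1+\sigma}\Big)^{-M}. \tag{3.2}$$
For $\sqrt N|s-\theta t|\le C(1+\sigma)$ this is van der Corput's second derivative estimate (Stein (1993), Chapter VIII), or the trivial bound if $\sigma\le1$. For other $s$, the derivative of the full phase is at least $\sqrt N|s-\theta t|/2$ in modulus, and we integrate by parts $M$ times.

By Fourier inversion and Lemma 4.2,
$$\mathcal E_l\ll\sqrt N\int|\hat A_l(\sqrt Ns)|\,e^{-Nq(t,s)/2}\,ds .$$
Insert (3.2), divide by $(1+y^2)^M$, integrate against $dt/|t|$ and sum over $\tau$. Since $q(-\xi)=q(\xi)$, the result is $\ll(1+l^2)^{-1}J_M(L)$. Summation over $l$ and $a$ completes the proof. ∎

**Lemma 3.3.** *Let $k>1$ and $\mathbf E|X|^{k+2}<\infty$. There is $\varepsilon>0$, depending only on $k$ and the law of $X$, with the following property. Let $a>0$. Suppose that, along a sequence $N\to\infty$, points $\xi_0=(t_0,s_0)$ satisfy*
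$$c_0\le t_0=O(N^\kappa),\qquad NQ(\xi_0)\le\varepsilon, \tag{3.3}$$
$$(NQ(t,s))^\kappa\ge at_0/|t|\qquad\text{for}\quad c_0\le|t|\le at_0,\quad|s|\le1+|s_0| . \tag{3.4}$$
*Then there are Schwartz functions $\varphi=\varphi_N$ such that, for large $N$ in the sequence,*
$$\int|\varphi'(y)|\,dy\ll(1+|s_0|)^{1/2},\qquad\int\varphi\,dH=o\Big(\frac1{t_0\sqrt N}\Big),\qquad|\mathbf E\varphi(R)|\ge\frac1{t_0\sqrt N}. \tag{3.5}$$

*Proof of Lemma 3.3.* Let $\rho$ be a smooth probability density supported in $[-\varepsilon,\varepsilon]$. Put
$$b(x)=\int e^{-ixv}\rho(v)\,dv,\qquad h(x)=e^{is_0Nx^2}\,b\big(\sqrt N(x^2-1)\big),\qquad \varphi(y)=\int e^{it_0\sqrt Nxy}\,h(x)\gamma(x)\,\frac{dx}x .$$

*Step 1. The first two relations.* The second relation in (3.5) follows from (2.2). The substitution $x=1+z/\sqrt N$ shows that $\int|\varphi'|=\int|\hat\psi|$, where
$$\psi(z)=e^{is_0z^2}\,b(2z+z^2/\sqrt N)\,\gamma(1+z/\sqrt N).$$
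On the support of $\psi$ we have $|2z+z^2/\sqrt N|\ge|z|$. So $\|\psi\|_{L^2}\ll1$ and $\|\psi'\|_{L^2}\ll1+|s_0|$, with constants depending on $\varepsilon$. Carlson's inequality $\int|\hat\psi|\ll(\|\psi\|_{L^2}\|\psi'\|_{L^2})^{1/2}$ gives the first relation.

*Step 2. Integration along parabolas.* For $V>0$, the substitution $x=(t/t_0)\sqrt{V/N}$ gives
$$\varphi(R)=\int_0^\infty e^{itS}h(x)\gamma(x)\,dt/t .$$
Fix $0<\delta\le\min\{1/10,a/2\}$ and let $\mathcal T=[(1-\delta)t_0,(1+\delta)t_0]$. Replace $\gamma(x)$ by the indicator of $t\in\mathcal T$. The error is always bounded. If $|V/N-1|\le\delta/2$, the two factors agree for $|x-1|\le\delta/2$, and the error is $O(N^{-M})$ by the decay of $b$. Now insert the definition of $b$ and take expectations. By (2.4) and (3.3),
$$t_0\sqrt N\,\mathbf E\varphi(R)=\int\rho(v)e^{iv\sqrt N}\ \sqrt N\int_{\mathcal T}f(\pi_v(t))^N\,\frac{t_0}t\,dt\,dv+o(1), \tag{3.6}$$
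where
$$\pi_v(t)=\big(t,\ (t/t_0)^2(s_0-v/\sqrt N)\big).$$

*Step 3. The point $\xi_0$ is isolated on these arcs.* In Steps 3 and 4 the constants do not depend on $\varepsilon,a,\delta$ or $K$. We claim that, for $K\ge0$ and $|v|\le\varepsilon$,
$$\sqrt N\int_{t\in\mathcal T,\ \sqrt N|t-t_0|\ge K}\big(1+Nq(\pi_v(t))\big)^{-\kappa-2}dt\ll\frac1{1+K}+e(\delta), \tag{3.7}$$
where $e(\delta)\to0$ as $\delta\to0$ for fixed $a$.

For small $\varepsilon$, Lemma 4.1(a) gives $Nq(\pi_v(t_0))\le1$. By (3.3), every chord of the arc $\pi_v(\mathcal T)$ has slope $O(\sqrt{\varepsilon/N})$. For $|t-t_0|\le c_0$, it follows from (2.1) and Lemma 4.1(a) that $1+Nq(\pi_v(t))\gg1+N(t-t_0)^2$. Such $t$ contribute $O(1/(1+K))$.

For $\lambda\ge1$ let $D_\lambda=\{t\in\mathcal T:Nq(\pi_v(t))\le\lambda\}$. This set contains $t_0$. For distinct $t,t'\in D_\lambda$, the chord $\eta=\pi_v(t)-\pi_v(t')$ satisfies $NQ(\eta)\ll\lambda$. Its coordinates are at most $at_0$ and $1+|s_0|$ in modulus. There are two cases.

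- If $|t-t'|<c_0$, then $|t-t'|\ll\sqrt{\lambda/N}$, by Lemma 4.1(c).
- If $|t-t'|\ge c_0$, then $|t-t'|\gg at_0\lambda^{-\kappa}$, by (3.4).

Therefore $D_\lambda$ has measure $\ll(1+\lambda^\kappa/a)\sqrt{\lambda/N}$. It contains a point with $|t-t_0|\ge c_0$ only if $\lambda^\kappa\ge ca/\delta$. We obtain (3.7) with $e(\delta)=\sum\lambda^{-\kappa-3/2}(1+\lambda^\kappa/a)$, the sum being over dyadic $\lambda\ge1$ with $\lambda^\kappa\ge ca/\delta$.

*Step 4. The main term.* Let $K\ge1$ and $t=t_0+u/\sqrt N$ with $|u|\le K$. Put $\eta=\pi_v(t)-\xi_0=(u/\sqrt N,\eta_2)$. The bound for the slopes gives $N\eta_2+v\sqrt N\ll\sqrt\varepsilon K$, and hence $\sqrt N\eta_2\ll\sqrt\varepsilon K$.

Let $\alpha=\arg f(\xi_0)$ and $\zeta=e^{i\langle\xi_0,Z\rangle-i\alpha}-1$. Then $\mathbf E\zeta=-q(\xi_0)$ and $\mathbf E|\zeta|^2=2q(\xi_0)$. Thus
$$e^{-i\alpha}f(\xi_0+\eta)-f(\eta)=\mathbf E\,\zeta e^{i\langle\eta,Z\rangle}\ll q(\xi_0)+\sqrt{q(\xi_0)}\,|\eta|\ll\sqrt\varepsilon K/N .$$
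So the $N$th powers of $e^{-i\alpha}f(\pi_v(t))$ and $f(\eta)$ differ by $O(\sqrt\varepsilon K)$. By the central limit theorem and the bound $\mathbf E|U|\ll1$, uniformly in $u$ and $v$,
$$e^{iv\sqrt N}f(\eta)^N=\mathbf E\exp\big\{i\big(uS/\sqrt N+\sqrt N\eta_2U+N\eta_2+v\sqrt N\big)\big\}=e^{-u^2/2}+O(\sqrt\varepsilon K)+o(1).$$
For $|u|>K$ we use $|f|^N\ll(1+Nq)^{-\kappa-2}$ and (3.7). Then (3.6) gives
$$\liminf_N\,t_0\sqrt N\,|\mathbf E\varphi(R)|\ge\sqrt{2\pi}-C\big(K^{-1}+\sqrt\varepsilon K^2+e(\delta)\big).$$
Choose $K$, then $\varepsilon$, then $\delta$, so that the right side exceeds $2$. Only $\delta$ depends on $a$. ∎

**Lemma 3.4.** *In Lemma 3.3 let $k=2$ and $t_0=o(\sqrt N)$. Then*
$$\liminf_N\ \mathbf P\big\{t_0\sqrt N\,|\mathbf E^*\varphi(R^*)|\le1/2\big\}>0 .$$

*Proof of Lemma 3.4.* The idea is that the bootstrap distribution oscillates at frequency $t_0\hat\sigma\sqrt N$ rather than $t_0\sqrt N$. Note that $s_0\to0$, and that $\varphi$ does not depend on $\delta$. We work on the event
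$$|\hat\sigma^2-1|\le\delta/4,\qquad N^{-1}\sum X_i^4\le2\beta,\qquad|\overline X|\,(1+\sqrt N|s_0|)\le1,$$
whose probability tends to one.

Let $f^*$ and $q^*$ be the functions $f$ and $q$ of the bootstrap law of $X_1^*-\overline X$. With Chebyshev's inequality in place of (2.4), Step 2 above gives (3.6) for $\mathbf E^*\varphi(R^*)$ and $f^*$. Write $f^*(t,s)^N=e^{isN\hat\sigma^2}\Theta(t,s)$. By Lemma 4.1(a),
$$|\Theta|+N^{-1/2}|\partial_s\Theta|\ll e^{-Nq^*/2}.$$
For fixed $t$, the integral over $v$ in (3.6) has the same modulus as
$$\int\rho(v)e^{-ivz(t)}\,\Theta(\pi_v(t))\,dv,\qquad z(t)=\sqrt N\big((t/t_0)^2\hat\sigma^2-1\big).$$

We have $q^*(t,s)=q_N(t-2s\overline X,s)$. At $(t,s)=\pi_v(t)$, the argument of $q_N$ is within $O(N^{-1/2})$ of $\pi_0(t)$. Also $q_N\ge q_n/3$ for $n=\lfloor N/2\rfloor$. Using Lemma 4.1(a) and one integration by parts in $v$, we get
$$t_0\sqrt N\,|\mathbf E^*\varphi(R^*)|\le C\sqrt N\int_{\mathcal T}\frac{(1+Nq_n(\pi_0(t)))^{-5/2}}{1+|z(t)|}\,dt+o(1),$$
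with $C$ independent of $\delta$.

Let $K\ge1$. If $\sqrt N(\hat\sigma^2-1)\ge5K/c_0$, then $z(t)\ge K$ for $\sqrt N|t-t_0|\le K$. In that case the right side is at most $C\,\Xi+o(1)$, where
$$\Xi=\sqrt N\int_{\mathcal T}\big(K^{-1}+\mathbf 1\{\sqrt N|t-t_0|\ge K\}\big)\big(1+Nq_n(\pi_0(t))\big)^{-5/2}dt .$$
By Lemma 4.5 and (3.7), $\mathbf E\,\Xi\ll K^{-1}+e(\delta)$. Choose $K$ and $\delta$ so that $\mathbf P\{C\,\Xi\le1/4\}\ge3/4$.

Finally, $\sqrt N(\hat\sigma^2-1)=U_1+U_2+o_P(1)$, where $U_1$ and $U_2$ are the parts of $U$ coming from $i\le n$ and $i>n$. By (A), both have nondegenerate normal limits. The event $\{C\,\Xi\le1/4,\ U_1\ge0\}$ has probability at least $1/4-o(1)$. It is independent of $\{U_2\ge5K/c_0+1\}$, whose probability has a positive limit. The lemma follows. ∎

## 4. Auxiliary Results

**Lemma 4.1.** (a) *For any law, $q$ is even, $\sqrt q$ is subadditive, and $q(\xi)\le|\xi|^2\mathbf E|Z|^2$. If $\mathbf EW=0$, then $|\mathbf E\,We^{i\langle\xi,Z\rangle}|^2\le2q(\xi)\,\mathbf E|W|^2$.*

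(b) *A standardized law satisfying (A) satisfies (2.1) for all large $\beta$ and small $c_0$.*

(c) *Assume (2.1), $Nq(\xi)\le\lambda$ and $Nq(\xi')\le\lambda$. Then $Nq(\xi-\xi')\le4\lambda$. If also $|\xi-\xi'|\le10c_0$, then $|\xi-\xi'|\ll\sqrt{\lambda/N}$.*

(d) *If $X$ is lattice, then $\omega(t)=0$ for arbitrarily large $t$, and $\Lambda_k=0$. Otherwise $Q$ and $wQ^\kappa$ attain positive minima on every strip $0<T_1\le|t|\le T_2$.*

*Proof of Lemma 4.1.* Part (a) follows from the identity $2q(\xi)=\min_\alpha\mathbf E|e^{i\langle\xi,Z\rangle}-e^{i\alpha}|^2$ and the triangle and Cauchy–Schwarz inequalities. Part (c) follows from (a) and (2.1).

For (b), let $Z_i=(X_i,X_i^2)$, and let $(-K,K)$ contain three points of the support. For small $|\xi|$,
$$2q(\xi)\ge1-|f(\xi)|^2=\mathbf E\big(1-\cos\langle\xi,Z_1-Z_2\rangle\big)\ge\tfrac13\,\mathbf E\,\langle\xi,Z_1-Z_2\rangle^2\,\mathbf 1\{|X_1|,|X_2|\le K\}. \tag{4.1}$$
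The last quadratic form is positive definite, since no three points of a parabola are collinear.

For (d), note that $Q$ is continuous and tends to infinity with $|s|$, uniformly on the strip. It vanishes exactly when $s=0$ and $|\mathbf Ee^{itX}|=1$. ∎

**Lemma 4.2.** *Let $Y_1,\dots,Y_n$, $n\le N$, be independent, with laws in $\mathcal P$ and corresponding functions $q^{(1)},\dots,q^{(n)}$. For integers $a\ge0$ and $0\le b\le2$,*
$$\mathbf E\Big(\sum_j\frac{Y_j}{\sqrt N}\Big)^a\Big(\sum_j\frac{Y_j^2-1}{\sqrt N}\Big)^b\prod_je^{i(tY_j+sY_j^2)}\mathbf 1\{|Y_j|\le\sqrt N\}\ll e^{-\Sigma/2},\qquad\Sigma=\sum_jq^{(j)}(t,s).$$
*The constant depends only on $a$ and $\beta$.*

*Proof of Lemma 4.2.* Expand the powers, and group the $a+b$ factors into blocks according to their index $j$. An index without a block contributes at most $1-q^{(j)}+\beta N^{-2}$ in modulus. Together such indices contribute $O(e^{-\Sigma})$.

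A block of two or more factors contributes $O(1/N)$, because $|Y_j|/\sqrt N\le1$ and $b\le2$. By Lemma 4.1(a), a block of one factor contributes $O\big(N^{-1/2}(\sqrt{q^{(j)}}+N^{-1})\big)$. Summing over the index of each block, we obtain the bound $C(1+\sqrt\Sigma)^{a+b}e^{-\Sigma}$. ∎

**Lemma 4.3.** *Let $\mathbf E|X|^m<\infty$, and let the support of $X$ have more than $m/2$ points. Then some bounded random variable with a density has the same first $m$ moments.*

*Proof of Lemma 4.3.* The moment vectors of bounded laws with densities form a convex set. Its closure is the closed convex hull $\mathcal C$ of the curve $(x,\dots,x^m)$, so it contains the interior of $\mathcal C$. Suppose the moment vector of $X$ is not interior. A supporting hyperplane then gives a nonzero polynomial $P\ge0$, of degree at most $m$, with $\mathbf EP(X)=0$. Every point of the support is a multiple zero of $P$, which is impossible. ∎

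**Lemma 4.4.** *Let $\Lambda_2>0$. Then $wQ^{1/2}\gg1$ for $|t|\ge c_0/2$. Let $\lambda,D\ge1$, and consider a rectangle with sides $D\sqrt N$ and $D$, parallel to the $t$- and $s$-axes respectively. Its intersection with $\{Nq\le\lambda\}$ has area $\ll D^2\lambda^{3/2}/N$.*

*Proof of Lemma 4.4.* The first assertion follows from Lemma 4.1(d). Cover the rectangle by $O(D^2\sqrt\lambda)$ cells with sides $c\sqrt{N/\lambda}$ and $c$, where $c\le c_0$. Let $(t,s)$ be the difference of two points of $\{Nq\le\lambda\}$ in one cell. Then
$$(1+|s|)\big(t^2q(t,s)+s^2\big)\le10c^2 .$$
For $t\neq0$ the left side is $w^2Q$. If $c$ is small, the first assertion forces $|t|<c_0$. By Lemma 4.1(c), each cell meets $\{Nq\le\lambda\}$ in a set of diameter $O(\sqrt{\lambda/N})$. ∎

**Lemma 4.5.** *Let $q_n$ be the function $q$ of the empirical law of $X_1,\dots,X_n$. For $N/3\le n\le N$, uniformly in $\xi$,*
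$$\mathbf E\,(1+Nq_n(\xi))^{-M}\ll(1+Nq(\xi))^{-M}.$$
*For suitable $\beta$ and $c_0$, the standardized empirical law of $X_1,\dots,X_N$ belongs to $\mathcal P$ with probability tending to one.*

*Proof of Lemma 4.5.* As in (4.1), $q_n\ge W/4$, where $W$ is the $U$-statistic with kernel $1-\cos\langle\xi,Z_i-Z_j\rangle\in[0,2]$. Its mean is $1-|f|^2\ge q$. Following Hoeffding (1963), write $W$ as an average of means of $\lfloor n/2\rfloor$ independent terms. By Jensen's inequality, the Chernoff bound for such a mean applies to $W$. Hence $\mathbf P\{W<\mathbf EW/2\}\le e^{-cNq}$, and so $\mathbf P\{q_n<q/8\}\le e^{-cNq}$. This proves the first assertion.

The second follows from (4.1) for the empirical law and the law of large numbers, applied to the coefficients of the quadratic form and to the first four moments. ∎
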